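# A SHORT PROOF OF THE CHARACTERIZATIONS OF THE SOLUTION SET OF A PSEUDOCONVEX PROGRAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short self-contained proof of Ivanov's six characterizations of the solution set of a pseudoconvex program, under the original assumptions on the generalized directional derivative. One averaging inequality replaces both the result quoted in the original proof and the convexity of the solution set. The argument also covers quasiconvex quadratic programs. For a pseudomonotone variational inequality on a convex set, it removes the continuity and closedness assumptions from a known inclusion.

2000 *Mathematics Subject Classification:* 90C26, 90C20, 49J52, 47J20.

*Key words:* pseudoconvex function, generalized directional derivative, solution set, variational inequality.

**1. Introduction.** Let $S$ be a convex subset of an open set $X\subset\mathbb{R}^n$, and let $f:X\to\mathbb{R}$. We are concerned with describing all solutions of the problem

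$$\text{(P)}\qquad \min\ f(x)\quad\text{subject to}\quad x\in S$$

when one solution is known.

Such descriptions were found by Mangasarian [7] for convex programs and by Jeyakumar and Yang [6] for pseudolinear ones. Ivanov [4, Theorem 3.1] extended the latter to functions that are pseudoconvex with respect to an abstract directional derivative. Later work treats locally Lipschitz pseudoconvex programs [2] and continuously differentiable quasiconvex programs [5].

The proof in [4] quotes [3, Proposition 5.1] to obtain quasiconvexity. It deduces that the solution set is convex, applies the Fermat rule along a segment of solutions, and closes three chains of inclusions. The proof of [5, Theorem 2.3] has a similar plan. In our proof a single inequality gives both the quasiconvexity and the behavior of the derivative between two solutions. The six characterizations are then checked together. We quote no result, and we use neither the convexity of the solution set nor the chains of inclusions. The original proof is not long, so the saving is modest, but Section 5 shows that avoiding convexity also gives a stronger statement.

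Section 2 fixes the assumptions, and Section 3 contains the proof. In Sections 4 and 5 we apply its last step to a quadratic program and to a variational inequality.

**2. Preliminaries.** We work in the setting of [4]. A bifunction $h:X\times\mathbb{R}^n\to\overline{\mathbb{R}}$ plays the role of the directional derivative of $f$, and

$$\partial f(x):=\{\xi\in\mathbb{R}^n\mid \langle\xi,u\rangle\le h(x,u)\ \text{ for all } u\in\mathbb{R}^n\}.$$

We call $f$ *quasiconvex* on $S$ if $f(p)\le\max\{f(x),f(y)\}$ for every point $p$ of every segment $[x,y]\subset S$. We call it *pseudoconvex* on $S$ if $h(x,y-x)<0$ for all $x,y\in S$ with $f(y)<f(x)$.

The following properties, required for all $x,y\in S$ and $u\in\mathbb{R}^n$, are numbered as in [4].

1. $h(x,u)<\infty$.
2. If $f$ is quasiconvex on $S$ and $f(y)\le f(x)$, then $h(x,y-x)\le0$.
3. (Fermat rule) If $y$ solves (P), then $h(y,x-y)\ge0$.
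4. $\partial f(x)\neq\emptyset$.
5. $h(x,u)=\max\{\langle\xi,u\rangle\mid\xi\in\partial f(x)\}$.

Property 5 makes $h$ *positively homogeneous*: $h(x,tu)=t\,h(x,u)$ for $t>0$.

**3. The solution set of a pseudoconvex program.** Let $\overline S$ be the solution set of (P), and fix $\overline x\in\overline S$. For $z\in S$ write $z_\lambda:=\overline x+\lambda(z-\overline x)$, so that $z_1=z$. Put

$$
\begin{aligned}
\tilde S&:=\{z\in S\mid h(z,\overline x-z)=0\},\\
\tilde S_1&:=\{z\in S\mid h(z,\overline x-z)\ge0\},\\
\hat S&:=\{z\in S\mid h(\overline x,z-\overline x)=0\},\\
S^*&:=\{z\in S\mid h(z,\overline x-z)=h(\overline x,z-\overline x)\},\\
S^{\#}&:=\{z\in S\mid h(z_\lambda,\overline x-z)=0\ \text{ for all }\lambda\in(0,1]\},\\
S^0&:=\{z\in S\mid h(z_\lambda,\overline x-z)=h(\overline x,z-\overline x)\ \text{ for all }\lambda\in(0,1]\}.
\end{aligned}
$$

**Theorem 3.1** (Ivanov [4]). *Let $f$ be pseudoconvex on the convex set $S$, let Properties 1–5 hold, and let $\overline x\in\overline S$. Then*

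$$\overline S=S^{\#}\cap\hat S=\tilde S\cap\hat S=\tilde S=\tilde S_1=S^*=S^0.$$

P r o o f. Let $x,y\in S$, $0<\lambda<1$ and $p=x+\lambda(y-x)$. Applying any $\xi\in\partial f(p)$ to the identity $(1-\lambda)(x-p)+\lambda(y-p)=0$, we get

$$(1-\lambda)\,h(p,x-p)+\lambda\,h(p,y-p)\ge0.\tag{1}$$

The two terms cannot both be negative, so pseudoconvexity gives $f(p)\le\max\{f(x),f(y)\}$. Thus $f$ is quasiconvex, and by Properties 2 and 3

$$h(x,a-x)\le0\le h(a,x-a)\quad\text{for all } a\in\overline S,\ x\in S.\tag{2}$$

If $z\in S\setminus\overline S$, then $h(z,\overline x-z)<0\le h(\overline x,z-\overline x)$ by pseudoconvexity and (2). Hence $z$ lies in none of the six sets (for $S^{\#}$ and $S^0$ take $\lambda=1$).

If $z\in\overline S$, then (2) holds for both $a=\overline x$ and $a=z$. Taking for $x$ the other of these two points, we get $h(z,\overline x-z)=h(\overline x,z-\overline x)=0$. Taking $x=z_\lambda$ with $0<\lambda<1$, we see that both terms of (1), written for the segment $[\overline x,z]$, are nonpositive. So both vanish, and $\lambda\,h(z_\lambda,\overline x-z)=h(z_\lambda,\overline x-z_\lambda)=0$. Every value of $h$ in the definitions is therefore zero, and $z$ lies in all six sets. □

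**Remark 3.1.** The ingredients are known. The quasiconvexity of $f$ is [3, Proposition 5.1], and we claim no novelty for its derivation. For positively homogeneous $h$, inequality (1) is a form of suboddness, $h(p,u)+h(p,-u)\ge0$; see [1]. The two halves of (2) are the variational inequalities of Minty [8] and Stampacchia. Testing an intermediate point against both endpoints occurs in the proof of [4, Theorem 3.2], and interchanging two solutions occurs in that of [4, Theorem 5.1]. Our contribution is to reduce the whole of Theorem 3.1 to (1) and (2).

**Remark 3.2.** The last paragraph of the proof does not involve $f$. It applies to any positively homogeneous $h$ satisfying (1) on a convex set $S$, with $\overline S$ replaced by any subset of $S$ that contains $\overline x$ and satisfies (2). If $h$ is linear in its second argument, then (1) holds automatically, with equality.

**Example 3.1.** The proof uses five facts: pseudoconvexity, Properties 2, 3 and 4, and positive homogeneity. None of them can be omitted. Take $X=\mathbb{R}$, $S=[0,1]$ and $\overline x=0$. In each row below the named fact fails, the other four hold, and the conclusion of the theorem is false.

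| Omitted | $f$ | $h$ | Failure |
|---|---|---|---|
| Pseudoconvexity | $2x-x^2$ | $f'(x)u$ | $1\in\tilde S\setminus\overline S$ |
| Property 2 | $0$ | $\lvert u\rvert$ | $1\in\overline S\setminus\tilde S$ |
| Property 3 | $0$ | $u$ at $x=1$, otherwise $0$ | $1\in\overline S\setminus\tilde S$ |
| Property 4 | $1$ at $x=\frac12$, otherwise $0$ | $-\lvert u\rvert$ at $x=\frac12$, otherwise $0$ | $1\in\overline S\setminus S^{\#}$ |
| Homogeneity | $0$ | $0$ if $x+u\in S$, otherwise $1$ | $1\in\overline S\setminus S^{\#}$ |

In the fourth row $f$ is not quasiconvex, so Property 2 holds vacuously.

**4. The solution set of a quasiconvex quadratic program.** Let $f(x)=\frac12\langle x,Qx\rangle+\langle c,x\rangle$ with $Q$ symmetric, and let $h(x,u)=\langle\nabla f(x),u\rangle$.

**Theorem 4.1** (Ivanov [4]). *If this function is quasiconvex on the convex set $S$ and $\overline x\in\overline S$, then*

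$$\overline S=S^{\#}\cap\hat S=\tilde S\cap\hat S=S^*=S^0.$$

P r o o f. For $a\in\overline S$, $x\in S$ and $t\in[0,1]$ we have $f(x+t(a-x))\le f(x)$ and $f(a+t(x-a))\ge f(a)$. Differentiating at $t=0$ gives (2). By Remark 3.2, $\overline S$ is contained in all four sets. Conversely, as in [4], a point $z$ of any of these sets satisfies

$$0=h(\overline x,z-\overline x)-h(z,\overline x-z)=\langle Q(\overline x+z)+2c,\,z-\overline x\rangle=2\big(f(z)-f(\overline x)\big).$$

Hence $z\in\overline S$. □

**5. The solution set of a variational inequality.** Let $V\subset\mathbb{R}^n$ and $F:V\to\mathbb{R}^n$. Denote by $\overline V$ the set of all $a\in V$ such that $\langle F(a),x-a\rangle\ge0$ for every $x\in V$. The operator $F$ is *pseudomonotone* if, for $x,y\in V$, the inequality $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$.

The next statement is proved in [4, Theorem 5.1] under the further assumptions that $F$ is continuous and $V$ is closed. They serve there to make $\overline V$ convex.

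**Theorem 5.1.** *Let $V$ be convex, let $F$ be pseudomonotone, and let $\overline x,z\in\overline V$. Then*

$$\langle F(z_\lambda),\overline x-z\rangle=0\quad\text{for all }\lambda\in[0,1].$$

P r o o f. Put $h(x,u)=\langle F(x),u\rangle$. For $a\in\overline V$ and $x\in V$, the right half of (2) holds by definition, and the left half follows from it by pseudomonotonicity. Remark 3.2 gives the claim for $\lambda\in(0,1]$. It also gives $h(\overline x,z-\overline x)=0$, which is the case $\lambda=0$. □

**Example 5.1.** Under these assumptions $\overline V$ need not be convex. Let $V=\mathbb{R}^2$, $F(x)=(0,x_2)$ for $x\ne0$, and $F(0)=(0,1)$.

If $x_2=0$, then $\langle F(y),y-x\rangle=y_2^2\ge0$ for every $y$. If $x_2\neq0$ and $\langle F(x),y-x\rangle=x_2(y_2-x_2)\ge0$, then $y_2$ has the sign of $x_2$, so $\langle F(y),y-x\rangle=y_2(y_2-x_2)\ge0$. Thus $F$ is pseudomonotone. The set $\overline V$ consists of the zeros of $F$, so it is the $x_1$-axis with the origin removed.

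## REFERENCES

[1] Q. H. Ansari, C. S. Lalitha, M. Mehta. Generalized Convexity, Nonsmooth Variational Inequalities, and Nonsmooth Optimization. CRC Press, Boca Raton, 2014.

[2] M. Castellani, M. Giuli. A characterization of the solution set of pseudoconvex extremum problems. *J. Convex Anal.*, **19** (2012), 113–123.

[3] V. I. Ivanov. First order characterizations of pseudoconvex functions. *Serdica Math. J.*, **27** (2001), 203–218.

[4] V. I. Ivanov. Characterizations of the solution sets of generalized convex minimization problems. *Serdica Math. J.*, **29** (2003), 1–10.

[5] V. I. Ivanov. Characterizations of solution sets of Fréchet differentiable problems with quasiconvex objective function. arXiv:1805.03847 (2018).

[6] V. Jeyakumar, X. Q. Yang. On characterizing the solution sets of pseudolinear programs. *J. Optimization Theory Appl.*, **87** (1995), 747–755.

[7] O. L. Mangasarian. A simple characterization of solution sets of convex programs. *Oper. Res. Lett.*, **7** (1988), 21–26.

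[8] G. J. Minty. On the generalization of a direct method of the calculus of variations. *Bull. Amer. Math. Soc.*, **73** (1967), 315–321.
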